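\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{\textnormal{cov}}
\newcommand{\Circ}{\mathcal C}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{True Self-Avoiding Walk Is Instance-Optimal for\\ Markov-Chain Monte Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far true self-avoiding walk (TSAW) can accelerate Markov chain Monte Carlo (MCMC) integration on a finite state space. Let $G$ be a strongly connected directed graph and $\mu$ a positive target distribution, which need not be stationary for any Markov kernel on $G$. The walk keeps one visit count $L_t(j)$ per vertex and discounts a move to $j$ by $\exp\{-\lambda L_t(j)/\mu_j\}$. Put $\disc_t:=\max_{s\le t}\|L_s-s\mu\|_1$. We prove that, almost surely, for all large $t$,
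\[
\disc_t(\mathrm{TSAW})\le C\Big(\min_{X}\disc_t(X)+\frac{\log t}{\lambda}\Big).
\]
The minimum runs over all paths in $G$, including those planned with full knowledge of $G$, $\mu$ and $t$. The constant depends only on the number of vertices and on a lower bound for the entries of $\mu$. A high-probability version holds at all times, and the minimum is given, up to such constants, by a tradeoff between bias and bottleneck.

As a consequence, the discrepancy of TSAW has exact order $\sqrt{\log t}$, $\log t$, $\sqrt t$ or $t$ on every finite graph other than a directed cycle, and a linear-programming criterion decides which. The original walk of Amit, Parisi and Peliti equidistributes on a connected undirected graph if and only if the graph has a fractional perfect matching, and its cover time is then polynomial. We also characterize the undirected graphs on which its empirical distribution has no limit.
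\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ vertices, loops allowed, and let $\mu$ be a probability vector on $V$ with all entries at least $\mu_*>0$. A \emph{path} is a sequence $X_0,X_1,\dots$ with $(X_s,X_{s+1})\in E$. An MCMC method estimates $\mu(f)=\sum_i\mu_if(i)$ by averaging $f$ along a path. In terms of the visit counts
\[
L_t(i):=\sum_{s=1}^{t}\one\{X_s=i\},
\]
its error is
\[
\sup_{|f|\le1}\Big|\frac1t\sum_{s=1}^tf(X_s)-\mu(f)\Big|=\frac{\|L_t-t\mu\|_1}{t}.
\]
We therefore judge a path by its \emph{discrepancy}
\[
\disc_t(X):=\max_{s\le t}\|L_s-s\mu\|_1 .
\]

Ding and Anantharam \cite{DingAnantharam2026} start from an irreducible kernel $P$ with stationary distribution $\mu$ and penalize each directed edge for use beyond its share under $P$. They obtain $\disc_t=O(\sqrt{\log t})$ almost surely, where an ordinary chain typically has fluctuations of order $\sqrt t$. Their walk is built to reproduce the flow of $P$. It thus needs a kernel that already preserves $\mu$, and it inherits the bottlenecks of that kernel. This leaves two questions. What is the smallest error that the graph itself permits? And does self-avoidance reach it without being given a good kernel?

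We answer both for the site-repelling walk of Amit, Parisi and Peliti \cite{AmitParisiPeliti1983}, adapted to the target $\mu$. Fix $\lambda>0$ and any stochastic matrix $P$ with support $E$, and let $p$ be its smallest positive entry. No relation between $P$ and $\mu$ is assumed. With $\mathcal F_t:=\sigma(X_0,\dots,X_t)$, the TSAW rule is\footnote{Counting the visit at time $0$ as well amounts to starting one step earlier and conditioning on the first step. Replacing $\mu$ by a multiple only rescales $\lambda$, so the normalizing constant is not needed.}
\begin{equation}\label{eq:rule}
\Pbb(X_{t+1}=j\mid\mathcal F_t)
=\frac{P_{X_tj}\exp\{-\lambda L_t(j)/\mu_j\}}{\sum_kP_{X_tk}\exp\{-\lambda L_t(k)/\mu_k\}}.
\end{equation}

Theorem~\ref{thm:main} shows that this local rule competes with every path. There is $C=C(n,\mu_*)$ such that, with probability at least $1-\delta$, for all $t\ge1$,
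\begin{equation}\label{eq:intro}
\disc_t(\mathrm{TSAW})\le C\Big(\min_X\disc_t(X)+\frac1\lambda\log\frac{2t^2}{p\delta}\Big).
\end{equation}
The theorem also evaluates the minimum. Up to factors depending on $n$ and $\mu_*$, it equals
\[
B_t=\min_K\Big\{t\,\|\pi_K-\mu\|_1+\frac1{\cut(K)}\Big\},
\]
where $K$ ranges over irreducible kernels supported in $E$, $\pi_K$ is the stationary distribution of $K$, and $\cut(K)$ is its smallest stationary flow across a cut. Thus TSAW achieves the best tradeoff between bias and bottleneck at every horizon, although the best kernel changes with the horizon. No mixing parameter of $P$ appears. For example, take two states with $P_{12}=P_{21}=\varepsilon$, uniform $\mu$ and fixed $\lambda$. With probability at least $1/2$, the walk of \cite{DingAnantharam2026} stays at its starting state for order $1/\varepsilon$ steps, whereas \eqref{eq:intro} gives discrepancy $O(\log(t/\varepsilon))$.

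For a fixed graph and target we deduce the exact order of the discrepancy (Corollary~\ref{cor:phases}).
\begin{center}
\begin{tabular}{llll}
\hline
Phase & Kernels on $G$ preserving $\mu$ & Order of $\disc_t$ & Example, $\mu$ uniform\\
\hline
I & one has support $E$ & $\sqrt{\log t}$ & regular graph, $n\ge3$\\
II & one is irreducible, none has support $E$ & $\log t$ & $4$-cycle with a chord\\
III & some exist, all are reducible & $\sqrt t$ & line of $4$ vertices\\
IV & none exists & $t$ & star, $n\ge3$\\
\hline
\end{tabular}
\end{center}
Phase I has the rate of \cite{DingAnantharam2026}. In phases III and IV no path has discrepancy of smaller order. In particular, TSAW is consistent whenever some path is. The bound \eqref{eq:intro} says more than this table, because it is uniform as $\mu$ approaches and crosses the boundaries between phases. On undirected graphs we also decide, in phase IV, whether $L_t/t$ tends to a different limit or oscillates forever (Theorem~\ref{thm:undirected}).

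There are two limitations. The constant $C(n,\mu_*)$ comes from a compactness argument and is not explicit. Also, the rule \eqref{eq:rule} uses $\mu$ up to normalization and controls only vertex frequencies, while the rule of \cite{DingAnantharam2026} uses only $P$ and controls edge frequencies as well.

The proof works on two time scales. On the first, the walk is described by a deterministic flow, along which
\[
\Psi(h)=\sum_i\mu_i\Big(h_i-\min_{j:(i,j)\in E}h_j\Big),\qquad h_i=L_t(i)/\mu_i,
\]
cannot increase, whatever the graph and the target. This does not bound the discrepancy uniformly, since it can build up along rarely used edges while $\Psi$ stays small. On the second scale we measure time by the use of those edges. The limit is a linear reflection problem with a Lyapunov function of its own.

After reviewing earlier work in Section~\ref{sec:related}, we prove an explicit cover-time bound in Section~\ref{sec:cover}. Section~\ref{sec:main} contains the main theorem and its proof. The two classification results are proved in the appendices.

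\section{Related Work}
\label{sec:related}

Our starting point is \cite{DingAnantharam2026}. There, each edge count is updated from a single vertex, so the departures from that vertex form an autonomous urn. A Poisson equation then converts edge discrepancies into vertex discrepancies. We use the same conservation law, in the form \eqref{eq:balance}. The urn reduction is not available for \eqref{eq:rule}, because one vertex count is shared by all in-neighbours of the vertex. Rotor and stack walks are deterministic edge-balancing rules with $O(1/t)$ error \cite{HolroydPropp2010}, and they too follow a prescribed kernel.

Among samplers based on vertex counts, the closest is the self-repellent random walk of Doshi, Hu and Eun \cite{DoshiHuEun2023}. It has polynomial weights and a reversible base kernel that preserves the target. Under a stability assumption, they prove a central limit theorem whose variance decreases with the repulsion. Hu, Ma and Eun \cite{HuMaEun2025} accommodate nonreversible samplers by moving the repulsion into the target. Jacob and Ryder \cite{JacobRyder2014} prove convergence of visit frequencies for the Wang--Landau algorithm with a fixed step size and proposals bounded from below. Herding \cite{Welling2009} corrects counts greedily, with no graph constraining its moves. These works do not compare the sampler with the best path on a given graph.

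TSAW was introduced in \cite{AmitParisiPeliti1983}, and T\'oth \cite{Toth1995} proved limit theorems for bond repulsion on $\mathbb Z$. In continuous time, site repulsion has an explicit stationary gradient Gibbs measure \cite{HorvathTothVeto2012}; see \cite{EberleLorler2025} for convergence rates on the cycle. The Dirichlet energy used in Section~\ref{sec:cover} is the Hamiltonian of that measure in the Gaussian case. We know of no explicit stationary measure for the discrete-time site model on a general graph. Its $\lambda=\infty$ version is called \emph{node counting} in robotics. Koenig, Szymanski and Liu \cite{KoenigSzymanskiLiu2001} show that node counting can need superpolynomial time to cover an undirected tree.

Several of our tools come from queueing theory. Fluid limits were developed as a route to stability by Rybko and Stolyar \cite{RybkoStolyar1992} and Dai \cite{Dai1995}. It is standard there to use that a nonnegative function has zero derivative at its zeros \cite{DaiWeiss1996}. Our second limit is related to the reflection problem of Harrison and Reiman \cite{HarrisonReiman1981}. Consistency whenever consistency is possible is an analogue of the throughput optimality of Tassiulas and Ephremides \cite{TassiulasEphremides1992}. No theorem from these papers is needed below.

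\section{A warm-up: cover time of TSAW on graphs with a perfect matching}
\label{sec:cover}

Throughout the paper, $\mathcal N(i):=\{j:(i,j)\in E\}$ and
\[
m_i(h):=\min_{j\in\mathcal N(i)}h_j,\qquad h\in\R^V.
\]
In this section $G$ is a connected simple undirected graph with diameter $D$ and maximum degree $\Delta$, the kernel $P$ is simple random walk, and $\mu$ is uniform. With $\beta:=\lambda n$, the walk chooses a neighbour $j$ with probability proportional to $e^{-\beta L_t(j)}$. This is the model of \cite{AmitParisiPeliti1983}. Let $\tau_\cov$ be the first time at which all counts are positive.

A \emph{fractional perfect matching} is a symmetric stochastic matrix $K$ supported on the edges of $G$. Regular graphs have one, and so do graphs with a perfect matching.

\begin{theorem}[Polynomial cover time]\label{thm:cover}
If $G$ has a fractional perfect matching, then
\[
\Ebb\,\tau_\cov\le1+n^2D^2\Big(4+\frac{8\log\Delta}{\beta}\Big).
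\]
Every path that always moves to a least visited neighbour has $\tau_\cov\le1+4n^2D^2$.
\end{theorem}

The trees of \cite{KoenigSzymanskiLiu2001} show that the second statement needs a hypothesis on $G$. The proof rests on a pathwise estimate. Put
\[
r_s:=L_s(X_{s+1})-m_{X_s}(L_s)\ge0,\qquad b_t:=\frac t2+\sum_{s=1}^tr_s .
\]

\begin{lemma}[Gradient bound]\label{lem:gradient}
If $G$ has a fractional perfect matching, then $|L_t(i)-L_t(j)|\le\sqrt{8b_t}$ for every path, every $t$ and every edge $(i,j)$.
\end{lemma}

\begin{proof}
Let $\Phi(h):=\frac12h^\top(I-K)h=\frac14\sum_{i,j}K_{ij}(h_i-h_j)^2$ and $d_s:=(KL_s)(X_s)-m_{X_s}(L_s)\ge0$. Since $K$ has zero diagonal,
\[
\Phi(L_s)-\Phi(L_{s-1})=L_s(X_s)-(KL_s)(X_s)-\tfrac12
=L_s(X_s)-L_{s+1}(X_{s+1})+\tfrac12+r_s-d_s .
\]
Summing, and using $L_1(X_1)=1\le L_{t+1}(X_{t+1})$, gives
\begin{equation}\label{eq:energy}
\Phi(L_t)+\sum_{s=1}^td_s\le b_t .
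\end{equation}
By Jensen's inequality and symmetry, $(h-Kh)_i^2\le\sum_jK_{ij}(h_i-h_j)^2\le2\Phi(h)$. Hence $|(L_s-KL_s)(i)|\le\sqrt{2b_t}$ for all $s\le t$.

The integer $L_s(i)-m_i(L_s)$ starts at $0$. It increases only when $X_s=i$, and then by one. Suppose its value at time $t$ is $q>0$. For each $\ell\in\{1,\dots,q\}$ there is then a visit to $i$ at which its value is $\ell$, and at that visit $d_s\ge\ell-\sqrt{2b_t}$. By \eqref{eq:energy},
\[
\tfrac12\big(q-\sqrt{2b_t}\big)_+^2\le\sum_{\ell=1}^q\big(\ell-\sqrt{2b_t}\big)_+\le b_t .
\]
So $q\le\sqrt{8b_t}$. Finally, $L_t(i)-L_t(j)\le L_t(i)-m_i(L_t)$ for every neighbour $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $N\ge2$ and let $T:=\min\{\tau_\cov,N\}-1$. At time $T$ one count is zero and another is at least $T/n$. Lemma~\ref{lem:gradient} gives $T^2\le8n^2D^2b_T$. If all $r_s$ vanish, then $T\le4n^2D^2$.

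For TSAW, $\Ebb[e^{\beta r_s}\mid\mathcal F_s]$ is the degree of $X_s$ divided by $\sum_{j\in\mathcal N(X_s)}e^{-\beta(L_s(j)-m_{X_s}(L_s))}\ge1$. Hence $\Ebb[r_s\mid\mathcal F_s]\le\beta^{-1}\log\Delta$. Since $\{s\le T\}\in\mathcal F_s$,
\[
(\Ebb T)^2\le\Ebb[T^2]\le8n^2D^2\Big(\frac12+\frac{\log\Delta}\beta\Big)\Ebb T .
\]
Let $N\to\infty$ in both cases.
\end{proof}

The walk never sees the matching $K$, which enters only through the analysis. The same will be true of the optimal kernel in the next section. The energy identity, however, depends on the symmetry of $K$, and it only yields bounds of order $\sqrt t$.

\section{Optimality of TSAW for MCMC Estimation}
\label{sec:main}

We return to a general $G$ and $\mu$. For any path, let $e_s:=(X_s,X_{s+1})$ and $N_t(e):=\#\{s<t:e_s=e\}$. Define the \emph{heights} and the \emph{regrets} by
\[
H_t(i):=\frac{L_t(i)}{\mu_i},\qquad R_t:=H_t(X_{t+1})-m_{X_t}(H_t)\ge0 .
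\]
A path is \emph{$\theta$-greedy up to time $t$} if $R_s\le\theta$ for all $s<t$. Write $\osc h:=\max h-\min h$, and let $\|\cdot\|$ be the maximum norm. Since $\sum_i\mu_iH_t(i)=t$,
\begin{equation}\label{eq:osc}
\|L_t-t\mu\|_1\le\|H_t-t\one\|\le\osc H_t\le\frac{\|L_t-t\mu\|_1}{\mu_*}.
\end{equation}
Multiplying the numerator and denominator of \eqref{eq:rule} by $\exp\{\lambda m_{X_t}(H_t)\}$ puts the denominator in $[p,1]$. So TSAW satisfies
\begin{equation}\label{eq:regret}
\Ebb[e^{\lambda R_t}\mid\mathcal F_t]\le\frac1p,\qquad
\Pbb(X_{t+1}=j\mid\mathcal F_t)\ge p\,e^{-\lambda\osc H_t}\quad\text{for }j\in\mathcal N(X_t).
\end{equation}
These are the only properties of the rule that we use.

\paragraph{The benchmark.}
A \emph{circulation} is a probability vector $F$ on $E$ with $\sum_jF_{ij}=\sum_jF_{ji}=:\bar F_i$ for every $i$. We call $\bar F$ its \emph{marginal}, and write $\Circ$ for the compact set of circulations. They are the stationary flows of the kernels supported in $E$. The stationary flow of $P$ is a circulation that is positive on every edge. Set
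\begin{equation}\label{eq:B}
\cut(F):=\min_{\emptyset\ne A\subsetneq V}\ \sum_{i\in A,\,j\notin A}F_{ij},\qquad
B_t:=\min_{F\in\Circ}\Big\{t\,\|\bar F-\mu\|_1+\frac1{\cut(F)}\Big\}\in[1,\infty).
\end{equation}

\begin{theorem}[Instance optimality]\label{thm:main}
For every $n\ge2$ and $\mu_*>0$ there is $C=C(n,\mu_*)$ such that the following hold for every strongly connected $G$ with $n$ vertices and every target with $\min_i\mu_i\ge\mu_*$.
\begin{enumerate}
\item[\textnormal{(i)}] For every $t\ge1$, every path has $\disc_t\ge\mu_*B_t/(9n^2)$.
\item[\textnormal{(ii)}] For every $t\ge1$ and $\theta\ge0$, every path that is $\theta$-greedy up to time $t$ has
\[
\disc_t\le C(B_t+\theta).
\]
\item[\textnormal{(iii)}] For all $P$, $\lambda$, $X_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, TSAW satisfies
\[
\disc_t\le C\Big(B_t+\frac1\lambda\log\frac{2t^2}{p\delta}\Big)\qquad\text{for all }t\ge1 .
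\]
Almost surely, $\disc_t\le C(B_t+2\lambda^{-1}\log t)$ for all large $t$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) together give \eqref{eq:intro}. Most of the work is in part (ii).

\subsection{A lower bound for every path}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(i)}]
Let $d:=\disc_t\ge\|L_1-\mu\|_1\ge2\mu_*$ and $\ell:=\lfloor2d/\mu_*\rfloor+1\le3d/\mu_*$. If $j$ is not visited at $\ell$ consecutive times in $\{1,\dots,t\}$, then $L_s(j)-s\mu_j$ falls by $\ell\mu_j>2d$, which is impossible. So every such window contains a visit to every vertex.

Extend $X_0,\dots,X_t$ by at most $n^2$ steps that visit all vertices and return to $X_0$. Let $t'$ be the new length. Then $F:=N_{t'}/t'$ is a circulation, and
\[
t\,\|\bar F-\mu\|_1\le\|L_{t'}-t'\mu\|_1\le d+2n^2 .
\]
The closed path crosses each cut at least $\lfloor t/\ell\rfloor+1\ge t/\ell$ times, equally often in the two directions. Hence $1/\cut(F)\le2\ell t'/t\le2\ell(1+n^2)$. Adding the two bounds gives $B_t\le9n^2d/\mu_*$.
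\end{proof}

\subsection{Greedy flows and their Lyapunov function}

A \emph{greedy flow} on an interval $I$ is a pair of Lipschitz maps $h:I\to\R^V$ and $a:I\to\R^E$ such that, for almost every $\tau\in I$,
\begin{equation}\label{eq:flow}
\dot a\text{ is a circulation with marginal }(\mu_i\dot h_i)_{i\in V},
\qquad
\dot a_{ij}>0\ \Longrightarrow\ h_j=m_i(h).
\end{equation}
An edge with $\dot a_{ij}(\tau)>0$ is called \emph{active} at $\tau$. Greedy flows are the scaling limits of paths with small regret. Below, $H$ and $N$ are extended to real times by linear interpolation.

\begin{lemma}[Fluid limits]\label{lem:fluid}
Take paths $X^k$ in $G$ with targets $\mu^k\to\mu$, all bounded below by $\mu_*$. Take scales $\rho_k\to\infty$ and times $u_k$ with $\osc H^k_{u_k}=O(\rho_k)$. Let $I$ be an interval containing $0$. Suppose that for every compact interval $J\subset I$, the path $X^k$ is defined on the window $u_k+\rho_kJ$ for large $k$, and the steps overlapping this window have total regret $o(\rho_k^2)$. Then a subsequence of
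\[
h^k(\tau):=\frac{H^k_{u_k+\rho_k\tau}-u_k\one}{\rho_k},\qquad
a^k(\tau):=\frac{N^k_{u_k+\rho_k\tau}-N^k_{u_k}}{\rho_k}
\]
converges locally uniformly on $I$ to a greedy flow.
\end{lemma}

\begin{proof}
The maps are uniformly Lipschitz, and they are bounded at $0$ by \eqref{eq:osc}. So a subsequence converges. The column sums of $N_s$ equal $L_s$, and its row sums differ from $L_s$ by at most one. This gives the first condition in \eqref{eq:flow}. During step $s$ only the coordinate $e_s$ of $N$ grows, and each height grows by at most $1/\mu_*$. Therefore
\[
\sum_{(i,j)\in E}\int_J\big(h^k_j-m_i(h^k)\big)\,da^k_{ij}\le\rho_k^{-2}\sum_s\Big(R_s+\frac1{\mu_*}\Big)\longrightarrow0,
\]
where $s$ runs over the $O(\rho_k)$ steps overlapping the window. The integrands converge uniformly and the measures converge weakly. The limiting integrands are nonnegative, so the second condition follows.
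\end{proof}

Define
\[
\Psi(h):=\sum_{i\in V}\mu_i\big(h_i-m_i(h)\big).
\]
This function is Lipschitz, positively homogeneous, and unchanged when a constant is added to $h$.

\begin{lemma}[Monotonicity and rigidity]\label{lem:lyapunov}
Along every greedy flow, $\Psi(h(\tau))$ is nonincreasing. If it is constant on an unbounded interval, then its value there is $0$.
\end{lemma}

\begin{proof}
Write $m_i(\tau):=m_i(h(\tau))$, which is Lipschitz and nondecreasing. Fix an interior time at which $h$, $a$ and $m$ are differentiable and \eqref{eq:flow} holds. Put $x:=\dot h$ and $A:=\{i:x_i>0\}$. Active edges have both ends in $A$. If $(i,j)$ is active, then the nonnegative function $h_j-m_i$ vanishes at this time, so $\dot m_i=x_j$. Since $\mu_i=\sum_j\dot a_{ij}/x_i$ for $i\in A$,
\[
\sum_{i\in A}\mu_i\dot m_i=\sum_{(i,j)\text{ active}}\dot a_{ij}\,\frac{x_j}{x_i}.
\]
As $\dot a$ is a circulation, $\sum\dot a_{ij}\log(x_j/x_i)=0$ and $\sum\dot a_{ij}=\sum_i\mu_ix_i=1$. Hence
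\begin{equation}\label{eq:dissipation}
-\frac{d}{d\tau}\Psi(h)=\sum_{(i,j)\text{ active}}\dot a_{ij}\Big(\frac{x_j}{x_i}-1-\log\frac{x_j}{x_i}\Big)+\sum_{i\notin A}\mu_i\dot m_i\ \ge0 .
\end{equation}

Suppose that $\Psi(h)$ is constant on an unbounded interval. Then all terms in \eqref{eq:dissipation} vanish almost everywhere on it. So $x_j=x_i$ on active edges, and $\dot m_i=0$ off $A$. In both cases $\dot m_i=x_i$, and thus $v:=h-m$ is a constant vector. Every edge $(i,j)$ has $h_i-h_j\le v_i$, so strong connectivity gives $\osc h\le n\|v\|$. Moreover,
\[
\sum_i\mu_iv_i\dot h_i=\sum_{i,j}\dot a_{ij}v_i=\sum_{i,j}\dot a_{ij}(h_i-h_j)=0 .
\]
Integrate over an interval of length $T$. The $\mu$-average of $h$ grows by $T$ and $\osc h$ is bounded, so each $h_i$ grows by $T+O(1)$. Letting $T\to\infty$ gives $\Psi(h)=\sum_i\mu_iv_i=0$.
\end{proof}

For discrete paths, this means that a large record value of $\Psi$ requires a large regret.

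\begin{lemma}[Cost of a record]\label{lem:record}
For every $\gamma>0$ there is an integer $k=k(n,\mu_*,\gamma)\ge1$ with the following property. If a path and a time $u$ satisfy
\[
\rho:=\Psi(H_u)=\max_{s\le u}\Psi(H_s)\ge k\qquad\text{and}\qquad\osc H_u\le\gamma\rho,
\]
then
\[
\sum_{\max\{0,\,u-k\rho\}\le s<u}R_s>\frac{\rho^2}{k}.
\]
\end{lemma}

\begin{proof}
Otherwise choose a counterexample for each $k$, with data $\mu^k,u_k,\rho_k$. Heights are nonnegative, so $\rho_k\le u_k$. Along a subsequence the graph is fixed, $\mu^k$ converges, and $u_k/\rho_k\to T\in[1,\infty]$. Lemma~\ref{lem:fluid} gives a greedy flow on $(-T,0]$ with $\Psi(h(\tau))\le1=\Psi(h(0))$. By monotonicity, $\Psi(h)\equiv1$.

If $T=\infty$, this contradicts rigidity. If $T<\infty$, then $\Psi(H_0)=0$ and the uniform Lipschitz bound give $\Psi(h(\tau))\to0$ as $\tau\downarrow-T$, again a contradiction.
\end{proof}

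\subsection{Lifting the fluid estimate to long time scales}

Given a stochastic matrix $K$ supported in $E$, define the \emph{slack} of an edge $e=(i,j)$ by
\[
S_e(g):=g_j-(Kg)_i,\qquad g\in\R^V .
\]
Summing along a path gives a weak form of the Poisson equation of \cite{DingAnantharam2026}:
\begin{equation}\label{eq:balance}
\sum_{e\in E}N_s(e)S_e(g)=\sum_iL_s(i)(g-Kg)_i+(Kg)(X_s)-(Kg)(X_0).
\end{equation}
For a circulation the corresponding identity is $\sum_eF_eS_e(g)=\sum_i\bar F_i(g-Kg)_i$.

The optimal circulation in \eqref{eq:B} may have entries of many different orders. To treat them together, we take a sequence of counterexamples and collect all edges whose slack stays negligible. We then show that this collection is either not maximal or already controls all the heights.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(ii)}]
Suppose that no constant works. By \eqref{eq:osc} there is a sequence of instances $(G,\mu,t,\theta,X)$, with $X$ being $\theta$-greedy up to time $t$, such that
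\[
M:=\max_{s\le t}\osc H_s\qquad\text{satisfies}\qquad\frac{M}{B_t+\theta}\to\infty .
\]
We suppress the index of the sequence and pass to subsequences freely. Every $o(M)$ below is uniform in $0\le s\le t$.

Let $F$ attain the minimum in \eqref{eq:B}. We may assume that $G$ is fixed, $\mu\to\mu^\infty$ and $F\to F^\infty$. Since $B_t\ge1$, we have $M\to\infty$. Since $M\le t/\mu_*$, we have $\|\bar F-\mu\|_1\le B_t/t\to0$. So $F^\infty$ has marginal $\mu^\infty$, and
\[
K_{ij}:=F^\infty_{ij}/\mu_i^\infty
\]
is a stochastic matrix preserving $\mu^\infty$. It may be reducible. All slacks refer to this fixed $K$.

\medskip\noindent\emph{Step 1: slacks are almost nonnegative.}
We claim that $\max_{s\le t}\Psi(H_s)=o(M)$. Otherwise this maximum $\rho$ is at least $\varepsilon M$ along a subsequence, for some $\varepsilon>0$. Apply Lemma~\ref{lem:record} at a maximizing time, with $\gamma=1/\varepsilon$. It gives $k\rho\theta>\rho^2/k$, so $\rho<k^2\theta=o(M)$, a contradiction.

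Since $|H_s(i)-m_i(H_s)|\le M$ and $\mu\to\mu^\infty=\mu^\infty K$,
\[
\sum_i\mu^\infty_i\big((KH_s)_i-m_i(H_s)\big)=\Psi(H_s)+o(M)\le o(M).
\]
Each term on the left is nonnegative, and hence is $o(M)$. It follows that
\begin{equation}\label{eq:slack}
S_e(H_s)\ge-o(M)\quad\text{for all }e\in E,\qquad\qquad S_{e_s}(H_s)\le R_s\le\theta=o(M)\quad\text{for }s<t .
\end{equation}

\medskip\noindent\emph{Step 2: tight and loose edges.}
We may assume that $M^{-1}\max_{s\le t}|S_e(H_s)|\in[0,1]$ converges for each $e$. Call $e$ \emph{tight} if the limit is $0$ and \emph{loose} otherwise. Let $U$ be the set of loose edges. For $z\in\R^U$ write $\langle z,S(g)\rangle:=\sum_{e\in U}z_eS_e(g)$. The first bound in \eqref{eq:slack} has two consequences. Every edge in the support of $K$ is tight, because $\sum_jK_{ij}S_{ij}(g)=0$. And for fixed $z\ge0$,
\begin{equation}\label{eq:maximal}
\max_{s\le t}\langle z,S(H_s)\rangle\le o(M)\quad\Longrightarrow\quad z=0,
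\end{equation}
because every edge with $z_e>0$ would be tight.

Call the connected components of the graph of tight edges, with orientations ignored, \emph{clusters}. Let $\mathcal B$ be the space of functions that are constant on each cluster, and let $\Pi:\R^V\to\mathcal B$ take $\mu^\infty$-averages over clusters. For $b\in\mathcal B$ we have $Kb=b$ and $S_{ij}(b)=b_j-b_i$, which vanishes on tight edges. Define
\[
W:=\{g:\Pi g=0,\ S_e(g)=0\text{ for all tight }e\},\qquad
\En(g,h):=\sum_i\mu_i^\infty g_i(h-Kh)_i .
\]
The restriction of $\mu^\infty$ to a cluster is $K$-invariant, so $\En(b,h)=0$ for $b\in\mathcal B$. Also $\En(g,g)=\frac12\sum F^\infty_{ij}(g_i-g_j)^2$. If this vanishes for some $g\in W$, then $Kg=g$. So $g$ is constant along tight edges, and $g=\Pi g=0$. Thus the bilinear form $\En$, which need not be symmetric, is positive definite on $W$. Hence there is a unique linear map $\Gamma:\R^U\to W$ with
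\begin{equation}\label{eq:Gamma}
\En(\Gamma z,g)=\langle z,S(g)\rangle\qquad\text{for all }g\in W .
\end{equation}

Let $Z:=\{z\in\R_+^U:\langle z,S(b)\rangle=0\text{ for all }b\in\mathcal B\}$. These are the flows on loose edges that are balanced at every cluster. We claim that
\begin{equation}\label{eq:injective}
z\in Z,\quad\Gamma z=0\quad\Longrightarrow\quad z=0 .
\end{equation}
Indeed, the functional $\langle z,S(\cdot)\rangle$ then vanishes on $W\oplus\mathcal B$, which is the common kernel of the slacks of the tight edges. It is therefore a linear combination of those slacks, and \eqref{eq:maximal} applies.

\medskip\noindent\emph{Step 3: loose edges determine the heights within each cluster.}
Let $y_s$ and $F_U$ be the restrictions of $N_s$ and $F$ to $U$, and put $w_s:=\Gamma(y_s-sF_U)$. We claim that
\begin{equation}\label{eq:shape}
H_s-\Pi H_s=w_s+o(M).
\end{equation}
For $s\le t$ we have $s\|\bar F-\mu\|_1\le B_t$ and $\|H_s-s\one\|\le M$. Hence
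\[
L_s(i)-s\bar F_i=\mu_i^\infty\big(H_s(i)-s\big)+o(M).
\]
Subtract from \eqref{eq:balance} its version for $sF$. For $g\in W$ only loose edges contribute on the left, and we obtain
\[
\En(w_s,g)=\En(H_s-s\one,g)+o(M)\|g\|=\En(H_s-\Pi H_s,g)+o(M)\|g\| .
\]
The vector $H_s-\Pi H_s$ lies in $\ker\Pi$ and has slack $o(M)$ on every tight edge. So it is within $o(M)$ of some $w_s'\in W$. Taking $g=w_s-w_s'$ and using positive definiteness proves \eqref{eq:shape}.

\medskip\noindent\emph{Step 4: the limit on the slow scale.}
Let $\phi:=\|F_U\|_1$. All edges between different clusters are loose, so
\begin{equation}\label{eq:phi}
\phi\ge\cut(F)\ge1/B_t\qquad\text{if there are at least two clusters.}
\end{equation}
We may assume that either $\phi=0$ throughout the sequence, in which case we set $f:=0$, or $\phi>0$ throughout and $F_U/\phi\to f$. In both cases $f\in Z$, because $F$ is a circulation. Introduce the clock
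\[
c_s:=\frac{\|y_s\|_1+s\phi}{M}.
\]
It starts at $0$ and has increments in $[0,2/M]$. For a constant $C_\Gamma$ depending only on $\Gamma$,
\begin{equation}\label{eq:lipschitz}
\|w_s-w_{s'}\|\le C_\Gamma M\,|c_s-c_{s'}| .
\end{equation}

Suppose that we are given a fixed $\varepsilon>0$ and times $u\le t$ with $c_u\ge\varepsilon$. For $\tau\in[-\varepsilon,0]$ let $s(\tau)$ be the last $s\le u$ with $c_s\le c_u+\tau$. The functions
\[
\frac{y_{s(\tau)}-y_u}{M},\qquad\frac{(s(\tau)-u)\phi}{M},\qquad\frac{w_{s(\tau)}}{M}
\]
are uniformly Lipschitz in $\tau$, up to an additive error $O(1/M)$. They are bounded, the last one by \eqref{eq:shape}. Along a subsequence they converge uniformly to Lipschitz functions $y(\tau)$, $\kappa(\tau)$, $w(\tau)$. Almost everywhere,
\begin{equation}\label{eq:slow}
\dot y\in Z,\qquad\dot\kappa\ge0,\qquad\|\dot y\|_1+\dot\kappa=1,\qquad\dot w=\Gamma(\dot y-\dot\kappa f).
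\end{equation}
Here $\dot y\in Z$ holds because $\langle y_s,S(b)\rangle=b(X_s)-b(X_0)$ is bounded for each $b\in\mathcal B$. For $z\in Z$, \eqref{eq:shape} gives
\begin{equation}\label{eq:transfer}
\langle z,S(w_s)\rangle=\langle z,S(H_s)\rangle+o(M).
\end{equation}
Together with \eqref{eq:slack}, this yields
\begin{equation}\label{eq:feasible}
\langle z,S(w(\tau))\rangle\ge0\qquad\text{for all }z\in Z\text{ and all }\tau .
\end{equation}

We next prove the complementarity relation
\begin{equation}\label{eq:complementary}
\langle\dot y(\tau),S(w(\tau))\rangle=0\qquad\text{for almost every }\tau .
\end{equation}
Put $u':=s(-\varepsilon)$, so that $M(c_u-c_{u'})\le\varepsilon M+2$. Let $\sum^*$ denote the sum over those $s\in[u',u)$ for which $e_s$ is loose. It has $O(M)$ terms. By \eqref{eq:shape} and the second bound in \eqref{eq:slack},
\begin{equation}\label{eq:sum}
{\sum}^*S_{e_s}(w_s)\le-{\sum}^*S_{e_s}(\Pi H_s)+o(M^2).
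\end{equation}
With one cluster, the sum on the right is zero. With several, we may add the tight steps, which contribute zero, and telescope:
\begin{align*}
{\sum}^*S_{e_s}(\Pi H_s)
&=(\Pi H_u)(X_u)-(\Pi H_{u'})(X_{u'})-\sum_{u'\le s<u}(\Pi H_{s+1}-\Pi H_s)(X_{s+1})\\
&\ge-M-\frac{u-u'}{\mu_*}.
\end{align*}
Here we used $H_u\ge H_{u'}$ and $\osc H_{u'}\le M$. By \eqref{eq:phi},
\[
u-u'\le\frac{\varepsilon M+2}{\phi}\le B_t(\varepsilon M+2)=o(M^2).
\]
So the left side of \eqref{eq:sum} is at most $o(M^2)$. After division by $M^2$ it is a Riemann--Stieltjes sum, and by \eqref{eq:lipschitz} it converges to $\int_{-\varepsilon}^0\langle\dot y,S(w)\rangle\,d\tau$. The integrand is nonnegative by \eqref{eq:feasible}. This proves \eqref{eq:complementary}.

\medskip\noindent\emph{Step 5: a Lyapunov function on the slow scale.}
Put $\Lambda(\tau):=\langle f,S(w(\tau))\rangle$. Fix an interior $\tau$ at which \eqref{eq:slow} and \eqref{eq:complementary} hold. The function $\tau'\mapsto\langle\dot y(\tau),S(w(\tau'))\rangle$ is nonnegative and vanishes at $\tau$. Hence $\langle\dot y,S(\dot w)\rangle=0$ there, and \eqref{eq:Gamma} gives
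\begin{equation}\label{eq:two}
\En(\dot w,\dot w)=\langle\dot y-\dot\kappa f,S(\dot w)\rangle=-\dot\kappa\dot\Lambda,
\qquad
\En(\dot w,w)=\langle\dot y-\dot\kappa f,S(w)\rangle=-\dot\kappa\Lambda .
\end{equation}
If $\dot\kappa=0$, the first identity gives $\Gamma\dot y=\dot w=0$. Since $\|\dot y\|_1=1$, this contradicts \eqref{eq:injective}. So $\dot\kappa>0$, and then $\dot\Lambda\le0$. If $\dot\Lambda=0$, then $\dot w=0$, and the second identity gives $\Lambda=0$. Thus every limit obtained in Step 4 satisfies, almost everywhere,
\begin{equation}\label{eq:strict}
\dot\kappa>0,\qquad\dot\Lambda\le0,\qquad\dot\Lambda<0\ \text{ wherever }\Lambda\ne0 .
\end{equation}

\medskip\noindent\emph{Step 6: the contradiction.}
Suppose first that $\phi>0$, so that $\|f\|_1=1$. By \eqref{eq:maximal} and \eqref{eq:transfer}, there is $\eta>0$ such that $\max_{s\le t}\langle f,S(w_s)\rangle\ge\eta M$ along a subsequence. Let $u$ attain this maximum. Since $w_0=0$, \eqref{eq:lipschitz} bounds $c_u$ below by a fixed $\varepsilon>0$. Step 4 then gives a limit with $\Lambda\le\Lambda(0)$ on $[-\varepsilon,0]$ and $\Lambda(0)\ge\eta$. As $\Lambda$ is nonincreasing, it is a positive constant. This contradicts \eqref{eq:strict}.

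Suppose instead that $\phi=0$. Any limit in Step 4 would have $\kappa\equiv0$, which \eqref{eq:strict} excludes. Hence $c_t\to0$, and so $w_s=o(M)$. By \eqref{eq:phi} there is a single cluster, so $\Pi H_s$ is a constant function. Now \eqref{eq:shape} gives $\max_{s\le t}\osc H_s=o(M)$, contradicting the definition of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(iii)}]
By \eqref{eq:regret} and Markov's inequality,
\[
\Pbb\Big(R_s>\frac1\lambda\log\frac{2(s+1)^2}{p\delta}\Big)\le\frac{\delta}{2(s+1)^2}.
\]
These bounds sum to less than $\delta$, and part (ii) gives the first claim. Similarly, $\Pbb(R_s>2\lambda^{-1}\log s)\le1/(ps^2)$. By Borel--Cantelli, almost surely,
\begin{equation}\label{eq:as-regret}
\max_{s<t}R_s\le2\lambda^{-1}\log t\qquad\text{for all large }t,
\end{equation}
and part (ii) gives the second claim.
\end{proof}

\subsection{Exact discrepancy orders and convergence of the estimator}

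An example shows what the uniformity in $\mu$ provides. Take the undirected line on four vertices and
\[
\mu=\big(\tfrac14-\varepsilon,\ \tfrac14+\varepsilon,\ \tfrac14+\varepsilon,\ \tfrac14-\varepsilon\big),\qquad|\varepsilon|\le\tfrac18 .
\]
A circulation with flow $x$ in each direction on the middle edge has $\|\bar F-\mu\|_1\ge2|x-2\varepsilon|$, with equality when the two outer edges carry the same flow. Minimizing over $x$ gives, up to absolute constants,
\[
B_t\asymp\min\{\sqrt t,\,1/\varepsilon\}\quad(\varepsilon>0),\qquad\qquad B_t\asymp\sqrt t+|\varepsilon|t\quad(\varepsilon\le0).
\]
TSAW follows these crossovers with a single constant, up to the additive logarithm.

For a fixed target the logarithmic term can also be determined. Let $\Circ_\mu$ be the set of circulations with marginal $\mu$.

\begin{corollary}[The four phases]\label{cor:phases}
Suppose that $G$ is not a directed cycle. Define
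\[
\omega(t):=\begin{cases}
\sqrt{\log t}&\textnormal{(I)}\ \ \text{if some $F\in\Circ_\mu$ is positive on every edge},\\
\log t&\textnormal{(II)}\ \ \text{if \textnormal{(I)} fails and some $F\in\Circ_\mu$ has }\cut(F)>0,\\
\sqrt t&\textnormal{(III)}\ \ \text{if $\Circ_\mu\ne\emptyset$ and every $F\in\Circ_\mu$ has }\cut(F)=0,\\
t&\textnormal{(IV)}\ \ \text{if }\Circ_\mu=\emptyset .
\end{cases}
\]
There are deterministic constants $c,C>0$, depending on $P$, $\mu$ and $\lambda$, such that TSAW almost surely satisfies
\[
c\,\omega(t)\le\disc_t\le C\,\omega(t)\qquad\text{for all large }t .
\]
In phases \textnormal{III} and \textnormal{IV} the lower bound holds for every path. In particular, $L_t/t\to\mu$ almost surely if $\Circ_\mu\neq\emptyset$, and otherwise no path has $L_t/t\to\mu$.
\end{corollary}

The proof is in Appendix~\ref{app:phases}. On an undirected graph, a circulation can be averaged with its reversal. So for uniform $\mu$, the condition $\Circ_\mu\ne\emptyset$ says exactly that $G$ has a fractional perfect matching.

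It remains to describe phase IV, which we do when $E$ is symmetric. Call a partition $V=V_+\cup V_-$ \emph{alternating} if
\begin{enumerate}
\item[(a)] $0<\mu(V_+)<\mu(V_-)$, and no edge has both ends in $V_-$;
\item[(b)] the edges between $V_+$ and $V_-$ form a connected graph on $V$;
\item[(c)] $\nu:=\frac12\mu(\,\cdot\mid V_+)+\frac12\mu(\,\cdot\mid V_-)$ is the marginal of a circulation.
\end{enumerate}

\begin{theorem}[Convergence or oscillation]\label{thm:undirected}
Let $E$ be symmetric and $\Circ_\mu=\emptyset$. If there is an alternating partition, then TSAW has $L_t/t\to\nu$ almost surely. If there is none, then almost surely $L_t/t$ does not converge.
\end{theorem}

The proof is in Appendix~\ref{app:undirected}. For uniform $\mu$, a star falls in the first case. The six-vertex tree with two adjacent hubs, each carrying two leaves, falls in the second: (b) forces the bipartition of the tree, and its two sides have equal mass. On that tree, the walk of \cite{AmitParisiPeliti1983} has no limiting empirical distribution, at any strength of repulsion.

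\section{Conclusion}

With one counter per vertex and no kernel adapted to the target, TSAW matches the best path on the graph at every horizon, up to a factor $C(n,\mu_*)$ and an additive logarithm. Its discrepancy is therefore governed by the circulations of the graph, and this gives its exact order in all four phases. Two questions remain open. We do not know whether $C(n,\mu_*)$ can be taken polynomial in $n$ and $1/\mu_*$. We also do not have a description of the limit points of $L_t/t$ in the oscillating case.

\appendix

\section{Proof of Corollary~\ref{cor:phases}}
\label{app:phases}

Constants here may depend on $P$, $\mu$ and $\lambda$, and may change from line to line.

\paragraph{Phase IV.}
The set of marginals of circulations is compact and does not contain $\mu$. So $B_t\ge ct$, and Theorem~\ref{thm:main}(i) applies. Trivially $\disc_t\le2t$.

\paragraph{Forbidden edges.}
Assume from now on that $\Circ_\mu\neq\emptyset$. Let $E_1$ be the set of edges on which every element of $\Circ_\mu$ vanishes. By convexity, some $F^0\in\Circ_\mu$ has support $E\setminus E_1$. The maximum of $F(E_1)$, over nonnegative $F$ on $E$ with row and column sums $\mu$, is $0$. Linear-programming duality gives $\xi,\zeta\in\R^V$ with
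\[
\xi_i+\zeta_j\ge\one\{(i,j)\in E_1\}\quad\text{for }(i,j)\in E,\qquad\sum_i\mu_i(\xi_i+\zeta_i)=0 .
\]
Summing against any circulation $F$, or against the edge counts of any path, we obtain
\begin{equation}\label{eq:dual}
F(E_1)\le C\|\bar F-\mu\|_1,\qquad N_t(E_1)\le C(\disc_t+1).
\end{equation}

\paragraph{Phase III.}
Since $\cut(F^0)=0$, all edges leaving some nonempty proper subset of $V$ lie in $E_1$. By \eqref{eq:dual}, $\cut(F)\le C\|\bar F-\mu\|_1$ for every circulation. Hence $B_t\ge c\sqrt t$. Conversely, if $F^+$ is a positive circulation, then $(1-t^{-1/2})F^0+t^{-1/2}F^+$ shows that $B_t\le C\sqrt t$. Theorem~\ref{thm:main} gives both bounds.

\paragraph{Phase II.}
Here $B_t$ is bounded, so Theorem~\ref{thm:main}(iii) gives the upper bound. For the lower bound, fix $e\in E_1$, put $x:=c\log t$, and split $[0,t]$ into windows of $n$ steps. Suppose the discrepancy is at most $x$ at the start of a window. By \eqref{eq:osc} and \eqref{eq:regret}, the walk traverses $e$ in that window with conditional probability at least
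\[
\big(p\,e^{-\lambda(x+n)/\mu_*}\big)^n\ge t^{-1/2},
\]
if $c$ is small and $t$ is large. On the event $\{\disc_t\le x\}$, \eqref{eq:dual} gives $N_t(e)\le C\log t$. Then some $\lceil t^{3/4}\rceil$ consecutive windows contain no traversal of $e$. Therefore
\[
\Pbb(\disc_t\le x)\le t\,(1-t^{-1/2})^{t^{3/4}},
\]
which is summable in $t$.

\paragraph{Phase I, upper bound.}
Now $K_{ij}:=F^0_{ij}/\mu_i$ has support $E$. Define slacks with this $K$, and let $\En(g,h):=\sum_i\mu_ig_i(h-Kh)_i$. Since $\Psi(h)=\sum_{i,j}F^0_{ij}(h_j-m_i(h))$, every slack of $h$ is $O(\Psi(h))$. Hence
\[
H_s-s\one=w+O(\Psi(H_s))
\]
for some $w$ with $\mu(w)=0$ and all slacks zero. Taking $g=w$ in \eqref{eq:balance} gives $|\En(H_s-s\one,w)|\le2\|w\|$. Thus $\En(w,w)\le C(\Psi(H_s)+1)\|w\|$. As $K$ is irreducible, $\En(w,w)\ge c\|w\|^2$. It follows that
\begin{equation}\label{eq:phaseI}
\osc H_s\le C_0(\Psi(H_s)+1)\qquad\text{for every path and every }s .
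\end{equation}

Take $k$ from Lemma~\ref{lem:record} with $\gamma=2C_0$. Suppose that $\max_{s\le t}\Psi(H_s)\ge x$ for an integer $x\ge k$. Let $u$ attain the maximum and put $q:=\lfloor\Psi(H_u)\rfloor\ge x$. Then the last $\min\{u,k(q+1)\}$ steps before $u$ have total regret greater than $q^2/k$. By \eqref{eq:regret}, Markov's inequality and a union bound over $u$ and $q$,
\[
\Pbb\Big(\max_{s\le t}\Psi(H_s)\ge x\Big)\le t\sum_{q\ge x}p^{-k(q+1)}e^{-\lambda q^2/k}\le t\,e^{-\lambda x^2/(2k)}
\]
for large $x$. Take $x=\lceil C\sqrt{\log t}\,\rceil$ and apply Borel--Cantelli, \eqref{eq:phaseI} and \eqref{eq:osc}.

\paragraph{Phase I, lower bound.}
Some cycle of $G$ misses a vertex $j$, because any edge added to a Hamiltonian cycle creates a shorter cycle. Put $x:=c\sqrt{\log t}$ and $\ell:=\lfloor2x/\mu_*\rfloor+1$, and split $[0,t]$ into windows of $n+\ell$ steps. Suppose the discrepancy is at most $x$ at the start of a window. With conditional probability at least
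\[
\big(p\,e^{-\lambda(x+n+\ell)/\mu_*}\big)^{n+\ell}\ge t^{-1/2},
\]
for small $c$ and large $t$, the walk goes to this cycle by a shortest route and stays on it for the rest of the window. It then avoids $j$ for $\ell$ steps, which forces the discrepancy above $x$. There are at least $t^{3/4}$ windows, so $\Pbb(\disc_t\le x)\le(1-t^{-1/2})^{t^{3/4}}$. This is summable in $t$. \qed

\section{Proof of Theorem~\ref{thm:undirected}}
\label{app:undirected}

We work on the almost sure event \eqref{eq:as-regret}.

\paragraph{Convergence forces an alternating partition.}
Suppose that $L_t/t\to\nu$ for some $\nu$, and put $x_i:=\nu_i/\mu_i$. Since $H_s/s\to x$ and $R_s=o(s)$, we have $x(X_{s+1})=m_{X_s}(x)$ for all large $s$. By symmetry $X_{s-1}\in\mathcal N(X_s)$, so $x(X_{s+1})\le x(X_{s-1})$. Thus $x(X_s)$ is eventually constant along the even times and along the odd times. Call the two values $x_+\ge x_-$. Both are positive, because each is taken with limiting frequency at least $1/2$.

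If $i$ is visited infinitely often, then $m_i(x)>0$, so all its neighbours are visited infinitely often. Hence every vertex is, and $x$ takes only the values $x_\pm$. Any limit point of $N_t/t$ is a circulation with marginal $\nu$. Since $\Circ_\mu=\emptyset$, we have $\nu\ne\mu$, and so $x_+>x_-$.

Let $V_\pm:=\{i:x_i=x_\pm\}$. The walk eventually alternates between these sets and visits every vertex. This gives (b), and also $\nu(V_\pm)=1/2$, from which (c) and $\mu(V_+)<\mu(V_-)$ follow. Each $i\in V_-$ has $m_i(x)=x_+$, so it has no neighbour in $V_-$. This gives (a).

\paragraph{An alternating partition forces convergence.}
Put $x_i:=\nu_i/\mu_i$, which is constant on each side and larger on $V_+$. Let $F$ be a symmetric circulation with marginal $\nu$, and let $K_{ij}:=F_{ij}/\nu_i$. By (a), $F$ sends mass $1/2$ from $V_-$ to $V_+$, and by symmetry it sends the other half back. So $K$ moves only between the two sides.

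Let $t_k\to\infty$. Lemma~\ref{lem:fluid}, with $u_k=0$ and $\rho_k=t_k$, gives along a subsequence a greedy flow on $[0,1]$ with $h(0)=0$. Put $g_i:=h_i/x_i$. We show that $g(1)=\one$, which means that $L_{t_k}/t_k\to\nu$ along the subsequence and proves the theorem.

If $(i,j)$ is active and $j'$ is a neighbour of $i$ on the side opposite to $i$, then
\begin{equation}\label{eq:opposite}
g_j\le g_{j'} .
\end{equation}
Indeed $0\le h_j\le h_{j'}$. Moreover $x_j\ge x_{j'}$, since either $j$ and $j'$ are on the same side, or $i,j\in V_+$ and $j'\in V_-$. Using $\nu_i\dot g_i=\sum_j\dot a_{ij}$ and the symmetry of $F$,
\[
\frac d{d\tau}\,\frac14\sum_{i,j}F_{ij}(g_i-g_j)^2=\sum_{i,j}\dot a_{ij}\big(g_i-(Kg)_i\big)=\sum_{i,j}\dot a_{ij}\big(g_j-(Kg)_i\big).
\]
Each term of the last sum is nonpositive by \eqref{eq:opposite}. The energy on the left starts at zero, so it stays zero. Therefore $Kg=g$, and at almost every time $g_j=g_i$ on all active edges.

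Consider such an interior time at which $g$ and $\max g$ are differentiable and $g$ is not a constant vector. By (b), some maximizer $i$ has a neighbour $j'$ on the opposite side with $g_{j'}<g_i$. By \eqref{eq:opposite} no edge out of $i$ is active, so $\dot g_i=0$. The nonnegative function $\max g-g_i$ vanishes at this time, so $\max g$ also has derivative zero. Since $\min g$ is nondecreasing, $\osc g$ has nonpositive derivative almost everywhere on $\{\osc g>0\}$. It starts at zero and hence stays zero. Finally $\sum_i\nu_ig_i(1)=1$, so $g(1)=\one$. \qed

\end{document}
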